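\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}

\title{Search Directions Determine the Minibatch Size of the Stochastic Three Points Method on Convex Interpolation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minibatch stochastic three points (\texttt{MiSTP}) method moves along a random direction $\pm s$ when this strictly lowers the loss on a random minibatch. Its known guarantees allow almost any law of $s$, but they need minibatches that grow with the accuracy. We ask whether small minibatches suffice, as they do for \texttt{SGD}, when the losses are convex, $L$-smooth and share a minimizer. Let the average loss be $\lambda$-strongly convex and $\kappa=L/\lambda$. For constant stepsizes in dimension $d\ge2$ we prove a dichotomy. If the law of $\pm s$ is elliptical, every minibatch size, including one, brings the long-run average error down to the order of the stepsize. For every other law the critical minibatch size is $\Theta(\kappa)$, with constants depending on the law. Below it, each stepsize has a problem on which the iterates escape to infinity almost surely. For random and adaptive stepsizes and $d\ge3$, the critical size for convergence in mean is again $1$ or $\Theta(\kappa)$, according to whether the norm $g\mapsto\Exp|\ip{g}{s}|$ is Euclidean. Coordinate and Rademacher directions fail both tests. Gaussian and spherical directions pass both, and with them $O(d/\e^2)$ single-loss evaluations give expected accuracy $\e$ even without strong convexity.
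\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the losses $f_i$ are smooth but their derivatives are unavailable. The stochastic three points (\texttt{STP}) method of \citet{STP} draws a direction $s$ from a distribution $\D$ and keeps the best of $x$, $x+\alpha s$ and $x-\alpha s$. \citet{MiSTP} introduced \texttt{MiSTP}, which makes this comparison on a random minibatch of $b$ losses. Their analysis covers every nondegenerate $\D$ with a finite second moment, and it treats Gaussian, spherical and coordinate directions alike. It assumes that the variance of $f_i(x)$ is bounded uniformly in $x$. For convex $f$ and spherical directions, their theorem asks for $\tilde O(d/\e)$ iterations with $b$ of order $d^2/\e^4$. In their regression experiments the best $b$ lies between $1$ and $50$, and they leave the choice of $b$ open. \citet{Chayti} later reduced $b$ to order $\e^{-2}$ for a two-point variant on nonconvex problems, assuming smooth losses and bounded gradient variance.

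Some growth of $b$ is to be expected in general. Rescaling the individual losses can move the minimizer of $f$ without changing any single-loss comparison \citep{Saha,Chen}. This obstruction disappears under \emph{interpolation}, that is, when all losses share a minimizer. For convex smooth losses, \texttt{SGD} then converges with $b=1$ and needs no uniform variance bound \citep{Ma,Gower}. The same holds for zero order \texttt{SGD} based on finite differences \citep{Guillaume}. Convex interpolation is therefore a natural setting in which to try to remove the large minibatches from the theory of \texttt{MiSTP}. We determine the distributions $\D$ for which this can be done.

The closest negative results concern sign methods, which resemble \texttt{MiSTP} with coordinate directions. The sign-sign LMS algorithm can diverge \citep{Dasgupta}. \citet[Counterexample 3 and Theorem 1]{Karimireddy} give interpolating problems on which \texttt{signSGD} with $b=1$ conserves a linear functional of the iterate, and hence fails for all stepsizes. We borrow the idea of tracking a linear functional. Those examples concern one geometry and single samples, whereas ours cover every bad distribution and every minibatch size up to the right order. To our knowledge, the two criteria below are new, and so is a guarantee for \texttt{MiSTP} with $b=1$ at arbitrary accuracy. The criteria rest on classical characterizations of spherical distributions \citep{Eaton} and of Euclidean norms \citep{Kakutani}.

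\subsection{Contributions}

Let the losses be convex and $L$-smooth with a common minimizer, let $f$ be $\lambda$-strongly convex, and put $\kappa=L/\lambda$. We take $\D$ symmetric, which does not change the method, and we resolve ties in favor of the current iterate. The table gives the minibatch size needed to make the long-run average of $\Exp\|x_k-x_*\|$ arbitrarily small on all such problems. The constants in $\Theta(\cdot)$ depend on $\D$, and hence on $d$.
\begin{center}
\begin{tabular}{l|c|c}
Distribution $\D$ & constant stepsize & any stepsize rule\\
 & ($d\ge2$) & ($d\ge3$)\\ \hline
elliptical & $1$ & $1$\\
not elliptical, $\Exp|\ip{\cdot}{s}|$ Euclidean & $\Theta(\kappa)$ & $1$\\
$\Exp|\ip{\cdot}{s}|$ not Euclidean & $\Theta(\kappa)$ & $\Theta(\kappa)$
\end{tabular}
\end{center}
\begin{itemize}
\item For elliptical $\D$ we prove bounds that do not involve $b$. For Gaussian or spherical directions, $O(dL^2R^4/\e^2)$ iterations give expected accuracy $\e$ without strong convexity, where $R$ is the initial distance (Theorem~\ref{thm:ell}).
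\item For every other $\D$, every constant stepsize and every $b\le c\kappa$, we construct a problem on which \texttt{MiSTP} escapes to infinity at linear speed (Theorem~\ref{thm:ratchet}). A variant satisfies all the assumptions of \citet{MiSTP}. It shows that for these $\D$ and stepsizes at most $cR$, their convex theorem needs $b=\Omega(LR^2/\e)$ even under interpolation (Theorem~\ref{thm:var}).
\item If $d\ge3$, the norm is not Euclidean and $b\le c\kappa$, a single problem prevents convergence in expectation for all stepsize rules (Theorem~\ref{thm:kak}).
\item Two further upper bounds show that both criteria, and the order $\kappa$, are exact (Theorems~\ref{thm:random} and~\ref{thm:large}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:method} recalls the method, states the assumptions and proves two key lemmas, one for the upper bounds and one for the lower bounds. Section~\ref{sec:complexity} states the theorems, and Section~\ref{sec:examples} applies them to common distributions. Section~\ref{sec:conclusion} lists what remains open. The theorems are proved in Appendix~\ref{app}.

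\subsection{Notation}

We write $\|\cdot\|$ for the $\ell_2$-norm and the spectral norm, $t_+=\max\{t,0\}$, and $\sign(0)=0$. A norm is \emph{Euclidean} if it comes from some inner product. Throughout, $d\ge2$. A minibatch $\B$ consists of $b$ indices drawn uniformly from $\{1,\dots,n\}$, and $f_\B=\frac1b\sum_{i\in\B}f_i$. All results hold for sampling both with and without replacement.

\section{MiSTP method}\label{sec:method}

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1} (\texttt{MiSTP}, \citealp{MiSTP}). Given $x_0\in\R^d$, repeat for $k=0,1,\dots$
\begin{enumerate}
\item Select a stepsize $\alpha_k>0$.
\item Draw $s_k\sim\D$ and a minibatch $\B_k$, independently of each other and of the past.
\item Let $x_{k+1}$ minimize $f_{\B_k}$ over $\{x_k,\ x_k+\alpha_ks_k,\ x_k-\alpha_ks_k\}$, with ties going to $x_k$.
\end{enumerate}}}
\end{center}
The original description leaves ties unspecified, and we use the usual convention of direct search. If $f_{\B_k}$ is convex, at most one trial point is strictly better than $x_k$, so the step is well defined. A \emph{stepsize rule} may use the problem, the past and extra randomness. It must fix $\alpha_k$ before $s_k$ and $\B_k$ are drawn, and satisfy $\Exp\alpha_k<\infty$.

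\begin{ass}\label{ass:interp}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and some point $x_*$ minimizes every $f_i$.
\end{ass}
\begin{ass}\label{ass:strong}
The average $f$ is $\lambda$-strongly convex. We put $\kappa=L/\lambda$.
\end{ass}
We write $f_*=f(x_*)$. In all proofs we normalize $x_*=0$ and $f_i(0)=0$. Under Assumption~\ref{ass:strong} we measure the long-run error by
\[
\Err=\limsup_{K\to\infty}\frac1K\sum_{k<K}\Exp\|x_k-x_*\|.
\]

\subsection{Assumption on the directions}

The following assumption is in force throughout the paper.
\begin{ass}\label{ass:dir}
The distribution $\D$ is symmetric, $\Exp\|s\|^2=1$, and $\Exp|\ip{g}{s}|>0$ for all $g\ne0$.
\end{ass}
Multiplying $s_k$ by a random sign does not change the iterates, so this is equivalent to the assumption of \citet{STP} and \citet{MiSTP}. We define
\[
\|g\|_\D=\Exp|\ip{g}{s}|,\qquad \mu_\D=\min_{\|g\|=1}\|g\|_\D,\qquad \Sigma=\Exp[ss^\top]\succ0,\qquad \rho_j=\Exp\|s\|^j .
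\]
We also use the vector $v(a)=\Exp[\sign(\ip{a}{s})\,s]$. It satisfies
\begin{equation}\label{eq:subgrad}
\ip{v(a)}{a}=\|a\|_\D,\qquad \ip{v(a)}{g}\le\|g\|_\D\quad\text{for all } g.
\end{equation}

We call $\D$ \emph{elliptical} if the law of $\Sigma^{-1/2}s$ is rotation invariant. Then $\|g\|_\D$ is a multiple of $\sqrt{g^\top\Sigma g}$, so it is Euclidean. The converse fails (Section~\ref{sec:examples}).

Algorithm 1 commutes with invertible linear changes of variables. Hence we may assume that an elliptical $\D$ is rotation invariant, and that a Euclidean $\|\cdot\|_\D$ is a multiple of $\|\cdot\|$. We call such coordinates \emph{normalized}. Passing to them changes $L$, $\lambda$ and distances by factors bounded in terms of $\D$ alone.

\subsection{Key lemmas}

For a convex function $\phi$, let $T_\phi(x,p)$ be the point selected from $\{x,x+p,x-p\}$ as in Algorithm 1. The first lemma controls the distance to $x_*$ for a single loss. The difficulty is that the rejection of steps can bend the mean step far from $-\nabla\phi(x)$. We handle this by applying the divergence theorem to the sublevel set. The use of that theorem on a ball recalls \citet{Flaxman}, and the inscribed ball around $x_*$ is familiar from normalized gradient methods \citep{Hazan}.

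\begin{lem}\label{lem:key}
Let $\phi$ be convex and $L$-smooth with $\min\phi=\phi(0)=0$. Let $\theta$ be uniform on the unit sphere. For all $x$ and $r>0$, with the convention $0/0=0$,
\[
\Exp\|T_\phi(x,r\theta)\|^2\le\|x\|^2-\frac{r\,\phi(x)}{\sqrt d\,L\|x\|}+3r^2 .
\]
\end{lem}
\begin{proof}
If $\phi(x)=0$ there is no move, so let $\phi(x)>0$ and $g=\nabla\phi(x)\ne0$. The set $S=\{y:\phi(y)<\phi(x)\}$ is open and convex, and it lies in the half-space $\ip{g}{y-x}<0$. Since $\phi(y)\le\frac L2\|y\|^2$, it contains the open ball about $0$ of radius $r_0=\sqrt{2\phi(x)/L}$. In particular $r_0\le\|x\|$, so $r_0\ge r_0^2/\|x\|=2\phi(x)/(L\|x\|)$.

The events $x+r\theta\in S$ and $x-r\theta\in S$ are disjoint. By symmetry,
\begin{align*}
\Delta:=\Exp\|T_\phi(x,r\theta)\|^2-\|x\|^2&=2\,\Exp\big[(2r\ip{x}{\theta}+r^2)\one_S(x+r\theta)\big]\\
&\le4r\,\Exp\big[\ip{x+r\theta}{\theta}\one_S(x+r\theta)\big].
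\end{align*}
Let $U$ be the open ball of radius $r$ about $x$, and let $\omega_d$ be the volume of the unit ball. The boundary of the convex set $U\cap S$ consists of $S\cap\partial U$ and a part $\Gamma$ with $U\cap\partial S\subseteq\Gamma\subseteq\partial S$. Almost everywhere on $\Gamma$ the outer unit normal $\mathbf n$ is that of $S$, so $\ip{y}{\mathbf n}\ge r_0$ there. The divergence theorem for the field $y\mapsto y$ gives
\[
\int_{S\cap\partial U}\ip{y}{\mathbf n}\le d\operatorname{vol}(U\cap S)-r_0\operatorname{area}(\Gamma)\le\tfrac d2\,\omega_dr^d-r_0\operatorname{area}(\Gamma).
\]
Dividing by the area of $\partial U$, we obtain
\begin{equation}\label{eq:div}
\Delta\le2r^2-\frac{8r\phi(x)}{L\|x\|}\cdot\frac{\operatorname{area}(\Gamma)}{d\,\omega_dr^{d-1}} .
\end{equation}

Put $q=Lr^2/(2\|g\|)$. If $q>r/\sqrt d$, then $\phi(x)\le\|g\|\|x\|<\frac12\sqrt d\,Lr\|x\|$. The term subtracted in the lemma is then less than $r^2/2$, and the claim follows from $\Delta\le2r^2$.

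Now let $q\le r/\sqrt d$, and take $w\perp g$ with $\|w\|^2<r^2-q^2$. The points $x+w$ and $x+w-qg/\|g\|$ both lie in $U$. The first is not in $S$. The second is in $S$, because by smoothness its value is less than $\phi(x)-q\|g\|+\frac L2r^2=\phi(x)$. So the segment between them meets $\Gamma$. Thus the projection of $\Gamma$ onto $g^\perp$ contains a ball of radius $r\sqrt{1-1/d}$, and
\[
\frac{\operatorname{area}(\Gamma)}{d\,\omega_dr^{d-1}}\ge\frac{\omega_{d-1}}{d\,\omega_d}\Big(1-\frac1d\Big)^{\frac{d-1}2}\ge\frac1{\sqrt{2\pi ed}}\ge\frac1{8\sqrt d}.
\]
Here we used $\omega_{d-1}/(d\omega_d)=\frac12\Exp|\theta_1|\ge(2\pi d)^{-1/2}$. Substituting in \eqref{eq:div} finishes the proof.
\end{proof}

The second lemma turns a counterexample for single losses into one for any minibatch size. For a function $W$ and a stepsize $\alpha$, write
\[
A_\phi W(x)=\Exp_s\big[W(T_\phi(x,\alpha s))\big]-W(x).
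\]

\begin{lem}\label{lem:pad}
Let $\phi_1,\dots,\phi_m$ be convex, $\beta\in(0,1]$, $M=\lceil16m^2/\beta\rceil$ and $n=Mb$. Put $f_i=\phi_i$ for $i\le m$ and $f_i=0$ for $m<i\le n$. Suppose that $x$, $\alpha$ and $W$ satisfy
\[
\Exp\max_\pm|W(x\pm\alpha s)-W(x)|\le2\alpha,\qquad\sum_{j=1}^mA_{\phi_j}W(x)\ge\beta\alpha .
\]
Then a step of \texttt{MiSTP} from $x$ with stepsize $\alpha$ increases $W$ by at least $\beta\alpha/(8M)$ in expectation.
\end{lem}
\begin{proof}
A given index appears in $\B$ with probability at least $1-e^{-1/M}\ge1/(2M)$. Two given indices both appear with probability at most $1/M^2$. The probability that $j$ is the only index of $\{1,\dots,m\}$ to appear is the same for all $j\le m$, and it is at least $1/(2M)-m/M^2\ge1/(4M)$. On this event $f_\B$ is a positive multiple of $\phi_j$, so the next point is $T_{\phi_j}(x,\alpha s)$. If none of these indices appears, there is no move. Two or more of them appear with probability at most $m^2/M^2$. The mean increase is therefore at least $\beta\alpha/(4M)-2\alpha m^2/M^2\ge\beta\alpha/(8M)$.
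\end{proof}

\section{Complexity analysis}\label{sec:complexity}

We start with constant stepsizes. For elliptical directions, neither large minibatches nor a variance bound is needed.

\begin{thm}[elliptical directions]\label{thm:ell}
Let $\D$ be elliptical and use normalized coordinates. Let Assumption~\ref{ass:interp} hold, let $b\ge1$ be arbitrary, and let $R\ge\|x_0-x_*\|$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:strong}, for every constant stepsize $\alpha$ and every $K\ge1$,
\[
\frac1K\sum_{k<K}\Exp\|x_k-x_*\|\le\frac{2\kappa\sqrt d}{\rho_1}\Big(\frac{R^2}{\alpha K}+3\alpha\Big).
\]
\item[(ii)] Without Assumption~\ref{ass:strong}, suppose that $\rho_3<\infty$ and $0<\e\le LR^2$. If $K\ge100\rho_3^2\,dL^2R^4/\e^2$ and $\alpha=R/\sqrt K$, then $\bar x_K=\frac1K\sum_{k<K}x_k$ satisfies $\Exp f(\bar x_K)-f_*\le\e$.
\end{enumerate}
\end{thm}
\begin{proof} See Appendix~\ref{app:ell}. \end{proof}

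No other distribution has a guarantee of this kind.

\begin{thm}[non-elliptical directions]\label{thm:ratchet}
Suppose that $\D$ is not elliptical. There are $c>0$ and a unit vector $u$, depending only on $\D$, with the following property. For all $b\ge1$, $L>0$ and every constant stepsize $\alpha>0$, there is a problem satisfying Assumptions~\ref{ass:interp} and~\ref{ass:strong} with $n\le b/c$ and $\kappa\le b/c$ such that, for each $R\ge\alpha/c$ and some $x_0$ with $\|x_0-x_*\|=R$,
\[
\Exp\ip{u}{x_k-x_*}\ge c(R+\alpha k)\ \text{ for all }k,\qquad\liminf_{k\to\infty}\frac{\|x_k-x_*\|}{k}\ge c\alpha\ \text{ almost surely.}
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:ratchet}. \end{proof}

The construction is a ratchet built from losses that depend only on one coordinate $\ip{a}{x}$. Since $\D$ is not elliptical, we can choose $a$ and $u$ so that the steps that lower $\ip{a}{x}$ have mean zero along $u$, while the \emph{short} ones among them have positive mean. Two frequent losses accept steps of all lengths and return the iterate to a thin slab. A rarer loss accepts only short steps out of the slab, and so pushes the iterate along $u$. A still rarer quadratic makes $f$ strongly convex.

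Like ridge regression, this example has unbounded variance. A truncated version satisfies all the assumptions of \citet{MiSTP}.

\begin{thm}[bounded variance]\label{thm:var}
Suppose that $\D$ is not elliptical. There is $c>0$, depending only on $\D$, such that the following holds for all $b\ge1$, $L,R>0$ and every constant stepsize $\alpha\le cR$. There are a problem satisfying Assumptions~\ref{ass:interp} and~\ref{ass:strong} with $\kappa\le b/c$ and $\sup_{i,x}|f_i(x)-f(x)|\le LR^2$, and a point $x_0$ with $\|x_0-x_*\|=R$ whose level set lies within distance $R/c$ of $x_*$, such that
\[
\Err\ge cR,\qquad\limsup_{k\to\infty}\Exp f(x_k)-f_*\ge cLR^2/b .
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:var}. \end{proof}

Theorem 2 of \citet{MiSTP} uses a constant stepsize proportional to $\e$ and asserts accuracy $\e$ at all large $k$. For non-elliptical $\D$, any statement of that form therefore needs $b=\Omega(LR^2/\e)$, even if convex losses and interpolation are added to its hypotheses.

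The problems above depend on $\alpha$. Whether varying the stepsize helps is decided by the norm $\|\cdot\|_\D$.

\begin{thm}[non-Euclidean norm]\label{thm:kak}
Suppose that $d\ge3$ and that $\|\cdot\|_\D$ is not Euclidean. There are $c>0$ and a unit vector $u$, depending only on $\D$, such that for all $b\ge1$ and $L>0$ some problem satisfying Assumptions~\ref{ass:interp} and~\ref{ass:strong}, with $n\le b/c$ and $\kappa\le b/c$, has the following properties.
\begin{enumerate}
\item[(i)] For every stepsize rule and every $x_0$, the sequence $\ip{u}{x_k-x_*}$ is a submartingale. In particular, if $x_0=x_*+Ru$ with $R>0$, then $\Exp\|x_k-x_*\|\ge R$ and $\Exp f(x_k)-f_*\ge cLR^2/(2b)$ for all $k$.
\item[(ii)] For every deterministic sequence of stepsizes, all $x_0$ outside a countable set, and all $k$,
\[
\Exp\ip{u}{x_k-x_*}\ge\ip{u}{x_0-x_*}+c\sum_{j<k}\alpha_j .
\]
\end{enumerate}
\end{thm}
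\begin{proof} See Appendix~\ref{app:kak}. \end{proof}

\begin{thm}[Euclidean norm]\label{thm:random}
Let $\|\cdot\|_\D$ be Euclidean and use normalized coordinates. Let Assumptions~\ref{ass:interp} and~\ref{ass:strong} hold. Fix $\bar\alpha>0$ and put $\ell=10\kappa\sqrt d/\rho_1$. Draw the stepsizes independently, with density proportional to $\alpha^{-2}$ on $[\bar\alpha e^{-\ell},\bar\alpha]$. Then $\Err\le7\bar\alpha$ for every $b\ge1$ and every $x_0$.
\end{thm}
\begin{proof} See Appendix~\ref{app:random}. \end{proof}

Theorem~\ref{thm:random} shows that the condition on the norm in Theorem~\ref{thm:kak} cannot be weakened. It is not a practical rule, since the iteration count given by its proof is exponential in $\ell$.

It remains to show that minibatches of order $\kappa$ always suffice. This is a routine descent argument, close to the analysis of \citet{Chayti} under sample smoothness.

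\begin{thm}[large minibatches]\label{thm:large}
Let Assumptions~\ref{ass:interp} and~\ref{ass:strong} hold and let $b\ge16\kappa\|\Sigma\|/\mu_\D^2$. For every constant stepsize $\alpha$ and every $K\ge1$,
\[
\frac1K\sum_{k<K}\Exp\|x_k-x_*\|\le\frac{\kappa}{\mu_\D}\Big(\frac{\|x_0-x_*\|^2}{\alpha K}+2\alpha\Big).
\]
\end{thm}
\begin{proof} See Appendix~\ref{app:large}. \end{proof}

Given a family of stepsize rules, say that $b$ \emph{suffices for $\kappa$} if, for every $\e>0$, some rule of the family gives $\Err\le\e$ from every $x_0$ on every problem satisfying Assumptions~\ref{ass:interp} and~\ref{ass:strong} with $L/\lambda\le\kappa$.

\begin{cor}[critical minibatch size]
There are $c,C>0$, depending only on $\D$, such that the following holds.
\begin{enumerate}
\item[(a)] Consider constant stepsizes. If $\D$ is elliptical, every $b\ge1$ suffices for every $\kappa$. Otherwise every $b\ge C\kappa$ suffices and no $b\le c\kappa$ does.
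\item[(b)] Consider all stepsize rules and let $d\ge3$. If $\|\cdot\|_\D$ is Euclidean, every $b\ge1$ suffices for every $\kappa$. Otherwise every $b\ge C\kappa$ suffices and no $b\le c\kappa$ does.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorems~\ref{thm:ell}, \ref{thm:ratchet} and~\ref{thm:large}. Part (b) follows from Theorems~\ref{thm:kak}, \ref{thm:random} and~\ref{thm:large}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{\texttt{MiSTP} with Gaussian and spherical directions}

Both laws are rotation invariant. The uniform law on the sphere has $\rho_3=1$, and $N(0,I/d)$ has $\rho_3^2\le\rho_4=1+2/d\le2$. Under Assumption~\ref{ass:interp} and with $b=1$, Theorem~\ref{thm:ell}(ii) gives expected accuracy $\e$ after $O(dL^2R^4/\e^2)$ evaluations of single losses.

\subsection{\texttt{MiSTP} with coordinate and Rademacher directions}

If $\D$ has finite support, then $\|\cdot\|_\D$ is polyhedral, so Theorem~\ref{thm:kak} applies for $d\ge3$. This covers the coordinate and orthonormal-basis directions listed by \citet{MiSTP}, and the uniform law on $\{\pm d^{-1/2}\}^d$.

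For coordinate directions in $\R^3$ and $b=1$, the mechanism can be checked by hand. Take $f_j(x)=\ip{a_j}{x}_+^2$ with
\[
a_1=(3,-1,-1),\quad a_2=(-1,3,-1),\quad a_3=(-1,-1,3),\quad a_4=(-1,-1,-1).
\]
These vectors span $\R^3$ and sum to zero, so $0$ is the only minimizer of $f$. If $f_j(x)>0$, a step on $f_j$ moves a random coordinate by $\alpha$ against the sign of the corresponding entry of $a_j$. Every $a_j$ has more negative entries than positive ones. So the sum of the coordinates increases in expectation from every $x\ne0$, whatever the stepsize.

\subsection{A distribution between the two criteria}

Let $\theta$ have a positive, continuous, even and nonconstant density $w$ with respect to the uniform law on the sphere. Let $s$ be a constant multiple of $\theta/w(\theta)$, scaled so that $\Exp\|s\|^2=1$. The density cancels in $\Exp|\ip{g}{s}|$, so $\|\cdot\|_\D$ is a multiple of $\|\cdot\|$. If $\D$ were elliptical, then $\Sigma$ would be a multiple of $I$ and $\theta$ would be uniform, which it is not. So Theorems~\ref{thm:ratchet} and~\ref{thm:random} both apply. In particular, the norm $\|\cdot\|_\D$ does not determine whether small minibatches work with a constant stepsize.

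\section{Conclusion}\label{sec:conclusion}

On smooth convex interpolation problems with a strongly convex average, the critical minibatch size of \texttt{MiSTP} is either $1$ or of order $\kappa$. With a constant stepsize it is $1$ exactly for elliptical directions. With arbitrary stepsizes and $d\ge3$ it is $1$ exactly when $\|\cdot\|_\D$ is Euclidean.

We have not determined how the constants in $\Theta(\kappa)$ depend on $d$. For coordinate directions our upper bound is $16d\kappa$. We have also not classified varying stepsizes in the plane. Finally, our counterexamples use losses with flat regions, on which the method does not move, so they do not cover the smaller class in which every loss is strongly convex.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:ell}}\label{app:ell}

Given $\|s_k\|>0$, the direction of $s_k$ is uniform. Apply Lemma~\ref{lem:key} with $\phi=f_{\B_k}$ and $r=\alpha\|s_k\|$, and average over $\B_k$ and $\|s_k\|$. This gives
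\begin{equation}\label{eq:sq}
\Exp\big[\|x_{k+1}\|^2\mid x_k\big]\le\|x_k\|^2-\frac{\alpha\rho_1f(x_k)}{\sqrt d\,L\|x_k\|}+3\alpha^2 .
\end{equation}
Part (i) follows by inserting $f(x)\ge\frac\lambda2\|x\|^2$ and summing over $k<K$.

For (ii), inequality \eqref{eq:sq} gives $\Exp\|x_k\|^2\le R^2+3K\alpha^2=4R^2$ for $k\le K$. Put $\xi=\|x_k\|$ and $\xi'=\|x_{k+1}\|$. Since $|\xi'-\xi|\le r$,
\[
(\xi')^3-\xi^3=\tfrac32\xi\big((\xi')^2-\xi^2\big)+(\xi'-\xi)^2\big(\xi'+\tfrac12\xi\big)\le\tfrac32\xi\big((\xi')^2-\xi^2\big)+\tfrac32\xi r^2+r^3 .
\]
Together with \eqref{eq:sq}, this yields
\[
\Exp\|x_{k+1}\|^3\le\Exp\|x_k\|^3-\frac{3\alpha\rho_1}{2\sqrt d\,L}\Exp f(x_k)+6\alpha^2\Exp\|x_k\|+\alpha^3\rho_3 .
\]
Sum over $k<K$ and use $\Exp\|x_k\|\le2R$ and $K\ge\rho_3^2$. We get $\frac{3\alpha\rho_1}{2\sqrt dL}\sum_{k<K}\Exp f(x_k)\le14R^3$. The Cauchy--Schwarz inequality gives $\rho_1\rho_3\ge\rho_2^2=1$. By convexity, $\Exp f(\bar x_K)\le10\rho_3\sqrt d\,LR^2/\sqrt K\le\e$. \qed

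\subsection{Proof of Theorem~\ref{thm:ratchet}}\label{app:ratchet}

Replacing $f_i(x)$ by $\alpha^2f_i(x/\alpha)$ preserves $L$ and $\lambda$ and rescales the iterates, so we may take $\alpha=1$. All constants below depend only on $\D$.

\paragraph{Step 1: a direction in which short steps are biased.}
The next lemma is a form of the characterization of \citet{Eaton}. We include its proof.

\begin{lem}\label{lem:eaton}
If $\D$ is not elliptical, there are unit vectors $a,u$ and $\tau>0$ such that, with $t=\ip{a}{s}$,
\[
\ip{u}{v(a)}=0,\qquad 2\gamma:=-\Exp\big[\sign(t)\ip{u}{s}\one\{|t|\le\tau\}\big]>0 .
\]
\end{lem}
\begin{proof}
Suppose not. Fix a unit vector $a$ and let $u\perp v(a)$. As we may replace $u$ by $-u$, the displayed expectation vanishes for all $\tau>0$. By the symmetry of $\D$, the signed measure $\Exp[\ip{u}{s}\one\{t\in\cdot\}]$ is odd and vanishes on every interval $(0,\tau]$. So it is zero, which means $\Exp[\ip{u}{s}\mid t]=0$.

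In particular $u^\top\Sigma a=0$. The vector $v(a)$ is nonzero by \eqref{eq:subgrad}, so the hyperplanes $v(a)^\perp$ and $(\Sigma a)^\perp$ coincide. The characteristic function $\Phi(g)=\Exp\cos\ip{g}{s}$ is $C^1$, and
\[
\ip{\nabla\Phi(ra)}{u}=-\Exp[\ip{u}{s}\sin(rt)]=0\qquad\text{for all } r>0\text{ and } u\perp\Sigma a .
\]
Since $a$ was arbitrary, the derivative of $\Phi$ vanishes along each ellipsoid $\{g:g^\top\Sigma g=\text{const}\}$. These ellipsoids are connected because $d\ge2$. So $\Phi(g)$ depends only on $g^\top\Sigma g$, and $\D$ is elliptical, a contradiction.
\end{proof}

Fix these $a,u,\tau,\gamma$ and put $h=\Exp|t|>0$. Note that $\gamma\le1$. Also $u\ne\pm a$, because $\ip{a}{v(a)}=h$. By dominated convergence there is $\delta>0$ such that
\begin{equation}\label{eq:pump}
-\Exp\big[\sign(t)\ip{u}{s}\one\{|t|<\tau+2y\}\big]\ge\gamma\qquad\text{for all } y\in(0,\delta].
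\end{equation}

\paragraph{Step 2: returning to the slab.}
Let $I=[0,\delta]$. The \emph{reset walk} on $\R$ moves from $y$ to $y-|t|$ if $y>\delta$, moves to $y+|t|$ if $y<0$, and stops in $I$. Each move uses a fresh copy of $t$. Let $P$ be its transition operator. Let $\mathcal T$ be the support of $|t|$ with $0$ removed, and let $G$ be the closed subgroup of $\R$ generated by $\mathcal T$. The set $Y=[\delta/3,2\delta/3]+G$ is closed.

\begin{lem}\label{lem:reset}
There are $C_0>0$ and a Borel function $Q:\R\to[0,C_0]$ such that $\psi(y)=\frac2h|y|-Q(y)$ satisfies $P\psi\le\psi-1$ on $Y\setminus I$.
\end{lem}
\begin{proof}
From $y\notin I$, the mean change of $|y|$ is $-h+2\Exp(|t|-|y|)_+$. This is always at most $h$. For a suitable $H$, it is at most $-h/2$ when $|y|>H$. Let $q_j(y)$ be the probability that the walk started at $y$ reaches $I$ within $j$ moves. We claim that for some $J\ge1$ and $p>0$,
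\begin{equation}\label{eq:reach}
q_J\ge p\quad\text{on } Y\cap[-H,H].
\end{equation}
Granting this, take $Q=\frac3p\sum_{j<J}q_j$ and $C_0=3J/p$. Outside $I$ we have $q_0=0$ and $Pq_j=q_{j+1}$, so $PQ-Q=3q_J/p$. Hence, on $Y\setminus I$, the value of $P\psi-\psi$ is at most $2-3$ when $|y|\le H$, and at most $-1$ when $|y|>H$.

To prove \eqref{eq:reach}, fix $y\in Y$ and $t_*\in\mathcal T$. In the circle $\R/t_*\mathbb Z$, the closure of the set of finite sums of elements of $\mathcal T$ is a closed subsemigroup, hence a subgroup. It therefore contains the image of $G$. So there are $t_1,\dots,t_l\in\mathcal T$ and $\bar y\in(0,\delta)$ with
\[
y+t_1+\dots+t_l\equiv\bar y\pmod{t_*}.
\]
Define a deterministic path from $y$ as follows. At a position $\ge\delta$, subtract $t_*$. At a position $\le0$, add the next unused $t_i$, or add $t_*$ if none is left. Stop on entering $(0,\delta)$. This path stops. Otherwise it would use up all the $t_i$, then lie in $\bar y+t_*\mathbb Z$, and then move toward $\bar y$ in steps of $t_*$ until it reached $\bar y$.

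Say the path stops after $J_y$ moves, at distance $\zeta\in(0,\delta/2]$ from $\{0,\delta\}$. Consider a reset walk whose starting point and first $J_y$ step lengths are each within $\zeta/(J_y+1)$ of those of the path. A point outside $I$ that is within $\zeta$ of a position $\ge\delta$ is larger than $\delta$. One that is within $\zeta$ of a position $\le0$ is negative. So, until it enters $I$, the walk moves in the same directions as the path and stays within $\zeta$ of it. It thus enters $I$ within $J_y$ moves.

The lengths used by the path lie in the support of $|t|$, so the condition on the step lengths has positive probability. Hence $q_{J_y}$ is bounded below by a positive constant on a neighborhood of $y$. Since $Y\cap[-H,H]$ is compact and $q_j$ is nondecreasing in $j$, claim \eqref{eq:reach} follows.
\end{proof}

\paragraph{Step 3: the losses.}
Write $y=\ip{a}{x}$ and define
\[
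\varphi_1=\tfrac L2(y-\delta)_+^2,\qquad\varphi_2=\tfrac L2(-y)_+^2,\qquad\varphi_3=\tfrac L2\operatorname{dist}(y,[-\tau,0])^2,\qquad\varphi_4=\tfrac L2\|x\|^2 .
\]
All four are convex, $L$-smooth and minimized at $x=0$. Put
\[
\eta=\frac{\gamma}{2(2+C_0)},\qquad W(x)=\ip{u}{x}-\eta\,\psi(\ip{a}{x}).
\]
Since $\eta\psi\ge-\eta C_0\ge-1$, we have
\begin{equation}\label{eq:W}
W(x)\le\ip{u}{x}+1 .
\end{equation}
A move by $\pm s$ changes $\eta\psi$ by at most $\eta(\frac2h|t|+C_0)$, and this bound has mean $\gamma/2$. Hence, for a constant $C_1$,
\begin{equation}\label{eq:incr}
\Exp\max_\pm|W(x\pm s)-W(x)|\le2,\qquad|W(x\pm s)-W(x)|\le C_1(1+\|s\|).
\end{equation}

Let the list $\phi_1,\dots,\phi_m$ consist of $N^2$ copies of each of $\varphi_1$ and $\varphi_2$, $N$ copies of $\varphi_3$, and one copy of $\varphi_4$. We bound $\sum_jA_{\phi_j}W(x)$ in two cases.

\emph{Case $y\in(0,\delta]$.} The losses $\varphi_1$ and $\varphi_2$ vanish at $x$ and cause no move. The strict sublevel set of $\varphi_3$ at $x$ is the slab $-\tau-y<\ip{a}{\cdot}<y$. So $\varphi_3$ causes the move $-\sign(t)s$ if $|t|<\tau+2y$, and no move otherwise. By \eqref{eq:pump}, $A_{\varphi_3}W(x)\ge\gamma-\gamma/2$. By \eqref{eq:incr}, the sum is at least $N\gamma/2-2$.

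\emph{Case $y\in Y\setminus I$.} One of $\varphi_1,\varphi_2$ vanishes at $x$ and causes no move. The other causes the move $-\sign(t)s$ if $y>\delta$, and the move $\sign(t)s$ if $y<0$. This is a step of the reset walk, and its mean along $u$ is $\mp\ip{u}{v(a)}=0$. By Lemma~\ref{lem:reset} it increases $W$ by at least $\eta$ in expectation. By \eqref{eq:incr}, the sum is at least $N^2\eta-2(N+1)$.

Fix $N$ so that both bounds are at least $1$, and take the problem of Lemma~\ref{lem:pad} with $\beta=1$. It has $n=Mb$. Because of $\varphi_4$, it is $L/n$-strongly convex, so we may take $\kappa=Mb$. With $c_1=1/(8M)$, Lemma~\ref{lem:pad} gives
\begin{equation}\label{eq:drift}
\Exp[W(x_{k+1})\mid x_k]\ge W(x_k)+c_1\qquad\text{whenever }\ip{a}{x_k}\in Y\setminus\{0\}.
\end{equation}

\paragraph{Step 4: divergence.}
For every $k$, the difference $\ip{a}{x_k-x_0}$ equals one of the sums $\sum_{j<k}\sigma_j\ip{a}{s_j}$ with $\sigma_j\in\{-1,0,1\}$. There are countably many such sums. Each lies in $G$ almost surely and has at most countably many atoms. Choose $y_0\in[\delta/3,2\delta/3]$ so that $-y_0$ is not one of these atoms. If $\ip{a}{x_0}=y_0$, then almost surely $\ip{a}{x_k}\in Y\setminus\{0\}$ for all $k$.

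Since $u\ne\pm a$, there is a unit vector $w\perp a$ with $\ip{u}{w}>0$. For $R\ge\delta$ take $x_0=y_0a+\sqrt{R^2-y_0^2}\,w$. Then $\|x_0\|=R$, and $W(x_0)\ge\ip{u}{w}R-C_2$ for a constant $C_2$. By \eqref{eq:W} and \eqref{eq:drift},
\[
\Exp\ip{u}{x_k}\ge\ip{u}{w}R-C_2-1+c_1k .
\]
If $c$ is small enough and $R\ge1/c$, this is at least $c(R+k)$.

By \eqref{eq:incr} and \eqref{eq:drift}, we also have $W(x_k)\ge W(x_0)+c_1k+Z_k$, where $Z_k$ is a martingale whose increments have uniformly bounded second moments. The strong law for martingales gives $Z_k/k\to0$ almost surely. By \eqref{eq:W}, $\liminf_k\|x_k\|/k\ge c_1$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:var}}\label{app:var}

Rescale to $\alpha=1$, so that $R\ge1/c$. Take $f_i$, $W$ and $x_0$ from Appendix~\ref{app:ratchet}. Let $\chi:\R\to[0,1]$ be a fixed smooth function equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. We have $0\le f_i(x)\le\frac L2\|x\|^2$ and $\|\nabla f_i(x)\|\le L\|x\|$. So, by the product rule, $\chi(\|x\|/R)f_i(x)$ is $C_3L$-smooth for an absolute constant $C_3\ge1$. Define
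\[
\tilde f_i(x)=\frac1{3C_3+2}\Big[\chi(\|x\|/R)f_i(x)+(C_3+1)L(\|x\|-R)_+^2\Big].
\]
The function $(\|x\|-R)_+^2$ is convex and $2$-smooth, and its Hessian is at least the identity where $\|x\|\ge2R$. Hence $\tilde f_i$ is $L$-smooth. Almost everywhere, the Hessian of the bracket is at least $\nabla^2f_i$ where $\|x\|<2R$, and at least $L$ times the identity where $\|x\|>2R$. So each $\tilde f_i$ is convex with minimizer $0$, and their average $\tilde f$ is strongly convex with $\tilde\lambda=L/((3C_3+2)Mb)$.

The second term in the bracket does not depend on $i$, so $|\tilde f_i-\tilde f|\le\frac{9LR^2}{2(3C_3+2)}\le LR^2$. Also $\tilde f(x_0)\le m\tilde\lambda R^2/2$, so the level set of $x_0$ lies within distance $\sqrt m\,R$ of $0$.

Now run \texttt{MiSTP} on the $\tilde f_i$. The first paragraph of Step 4 still shows that $\ip{a}{x_k}\in Y\setminus\{0\}$ almost surely. If $\|x_k\|+\|s_k\|\le R$, the step is the same as for the $f_i$. By \eqref{eq:incr}, the mean increment of $W$ at $x$ therefore differs between the two problems by at most
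\[
2C_1\Exp\big[(1+\|s\|)\one\{\|x\|+\|s\|>R\}\big]\le\frac{2C_1}R\Exp\big[(1+\|s\|)(\|x\|+\|s\|)\big]\le\frac{4C_1(1+\|x\|)}R .
\]
With \eqref{eq:W} and \eqref{eq:drift}, this gives
\[
\Exp\|x_K\|+1\ge W(x_0)+\sum_{k<K}\Big(c_1-\frac{4C_1(1+\Exp\|x_k\|)}R\Big).
\]
If $4C_1(1+\Err)<c_1R$, the right side tends to infinity. Then $\Err=\infty$, a contradiction. So $\Err\ge c_1R/(4C_1)-1$, which is at least $c_1R/(8C_1)$ when $c$ is small. Finally, strong convexity and Jensen's inequality give $\limsup_k\Exp\tilde f(x_k)\ge\frac{\tilde\lambda}2\Err^2$. \qed

\subsection{Proof of Theorem~\ref{thm:kak}}\label{app:kak}

We use the Blaschke--Kakutani theorem \citep{Kakutani}: \emph{a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.} For a unit vector $u$, define the open cone
\[
O_u=\{a:\ \|a+ru\|_\D<\|a\|_\D\text{ for some }r>0\}.
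\]
By \eqref{eq:subgrad}, $\|a+ru\|_\D\ge\|a\|_\D+r\ip{u}{v(a)}$. Hence $\ip{u}{v(a)}<0$ for all $a\in O_u$.

\begin{lem}\label{lem:cone}
Let $d\ge3$ and let $\|\cdot\|_\D$ be non-Euclidean. There is a unit vector $u$ such that, for every $x\ne0$, some $a\in O_u$ has $\ip{a}{x}>0$.
\end{lem}
\begin{proof}
Suppose that for every unit vector $u$ there is $x\ne0$ with $\ip{a}{x}\le0$ on $O_u$. Since $O_u$ is open, it does not meet the hyperplane $x^\perp$. As $-u\in O_u$, we have $u\notin x^\perp$. For $a\in x^\perp$, neither $a$ nor $-a$ lies in $O_u$, so $\|a+ru\|_\D\ge\|a\|_\D$ for all real $r$. Thus the projection $\Pi_u$ onto $x^\perp$ with kernel $\R u$ has norm one for $\|\cdot\|_\D$.

Let $V$ be a three-dimensional subspace with the norm $\|\cdot\|_\D$. For $u\in V$, the map $\Pi_u$ sends $V$ to itself, because $\Pi_ua-a\in\R u$. The adjoint of $\Pi_u|_V$ is a norm-one projection of $V^*$ onto the annihilator of $u$. Every two-dimensional subspace of $V^*$ is such an annihilator. So $V^*$ is Euclidean, and so is $V$. As $V$ was arbitrary, $\|\cdot\|_\D$ satisfies the parallelogram law, a contradiction.
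\end{proof}

Fix this $u$. For each unit vector $x$, the cone $\{a\in O_u:\ip{a}{x}>0\}$ is open and nonempty, so it contains a basis of unit vectors. The vectors of this basis have positive inner products with all points near $x$. By compactness of the sphere, finitely many such bases cover all $x$. Listing their elements, we get unit vectors $a_1,\dots,a_m\in O_u$ and $c_0>0$ with
\begin{equation}\label{eq:span}
\sum_{j:\ \ip{a_j}{x}>0}\ip{a_j}{g}^2\ge c_0\|g\|^2\qquad\text{for all }x\ne0\text{ and all } g .
\end{equation}
Put $\phi_j(x)=\frac L2\ip{a_j}{x}_+^2$ and $\beta=\min_j(-\ip{u}{v(a_j)})\in(0,1]$. Take the problem of Lemma~\ref{lem:pad}, with $n=Mb$. Its losses are convex, $L$-smooth and minimized at $0$. By \eqref{eq:span}, $f$ is $c_0L/(Mb)$-strongly convex.

Let $W(x)=\ip{u}{x}$, and let $\alpha>0$ be arbitrary. If $\ip{a_j}{x}\le0$, then $\phi_j$ causes no move. If $\ip{a_j}{x}>0$, it causes the move $-\alpha\sign(\ip{a_j}{s})s$, however long that move is. In this case
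\[
A_{\phi_j}W(x)=-\alpha\ip{u}{v(a_j)}\ge\beta\alpha .
\]
For $x\ne0$ the second case occurs for some $j$, by \eqref{eq:span}. Also $\Exp|\ip{u}{\alpha s}|\le\alpha$, so Lemma~\ref{lem:pad} applies. At $x=0$ there is no move. Conditioning on the past, including $\alpha_k$, we obtain
\[
\Exp\big[\ip{u}{x_{k+1}}\mid\text{past}\big]\ge\ip{u}{x_k}+\frac{\beta\alpha_k}{8M}\one\{x_k\ne0\}.
\]
The iterates are integrable because $\Exp\alpha_k<\infty$. This proves the submartingale property. The rest of (i) follows from strong convexity and Jensen's inequality.

For (ii), $x_k-x_0$ equals one of the countably many random vectors $\sum_{j<k}\sigma_j\alpha_js_j$ with $\sigma_j\in\{-1,0,1\}$. Together they have countably many atoms. If $-x_0$ is not one of these, then almost surely $x_k\ne0$ for all $k$. Summing the last display then gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

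We use the injectivity of the cosine transform \citep[Section 3.5]{Schneider}: \emph{a finite even measure $\nu$ on the unit sphere is determined by the function $g\mapsto\int|\ip{g}{\theta}|\,\nu(d\theta)$.} Take $\nu=\Exp[\|s\|\one\{s/\|s\|\in\cdot\}]$. Its transform is $\|\cdot\|_\D$, which is a multiple of $\|\cdot\|$, and its mass is $\rho_1$. So $\nu$ is $\rho_1$ times the uniform law.

Fix $x$ and $\phi=f_\B$, and put $\Delta(r,\theta)=\|T_\phi(x,r\theta)\|^2-\|x\|^2$. Then $|\Delta(r,\theta)|\le2r\|x\|+r^2$. The stepsize has density $\alpha^{-2}/Z$, where $Z=(e^\ell-1)/\bar\alpha$. Substituting $r=\alpha\|s\|$, we see that $Z$ times the mean change of $\|x\|^2$ equals
\[
\Exp\Big[\|s\|\int_{\bar\alpha e^{-\ell}\|s\|}^{\bar\alpha\|s\|}\Delta\big(r,s/\|s\|\big)\frac{dr}{r^2}\Big],
\]
where $s=0$ contributes nothing. Replace the limits of integration by $\bar\alpha e^{-\ell}$ and $\bar\alpha$. This changes the expression by at most
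\[
\Exp\Big[\|s\|\Big(4\|x\|\,\big|\log\|s\|\big|+2\bar\alpha\,\big|\|s\|-1\big|\Big)\Big]\le4\|x\|+4\bar\alpha,
\]
where we used $r|\log r|\le(1+r^2)/e$ and $\Exp\|s\|^2=1$. After the replacement, the expectation is an integral against $\nu$. By Lemma~\ref{lem:key} it is at most
\[
\rho_1\int_{\bar\alpha e^{-\ell}}^{\bar\alpha}\Big(-\frac{r\phi(x)}{\sqrt d\,L\|x\|}+3r^2\Big)\frac{dr}{r^2}\le-\frac{\rho_1\ell\,\phi(x)}{\sqrt d\,L\|x\|}+3\bar\alpha .
\]
Average over $\B$, and use $f(x)\ge\frac\lambda2\|x\|^2$ and the value of $\ell$. The first term on the right becomes at most $-5\|x\|$. Altogether,
\[
\Exp\|x_{k+1}\|^2\le\Exp\|x_k\|^2+\frac{7\bar\alpha-\Exp\|x_k\|}Z .
\]
Summing gives $\frac1K\sum_{k<K}\Exp\|x_k\|\le7\bar\alpha+Z\|x_0\|^2/K$. \qed

\subsection{Proof of Theorem~\ref{thm:large}}\label{app:large}

Write one step as $x'=x+\sigma\alpha s$ with $\sigma\in\{-1,0,1\}$. Put $g=\nabla f(x)$ and $g_\B=\nabla f_\B(x)$. The function $f_\B$ is convex and $L$-smooth, and $x'$ is the best of the three points. Therefore
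\[
\sigma\alpha\ip{g_\B}{s}\le f_\B(x')-f_\B(x)\le-\alpha|\ip{g_\B}{s}|+\tfrac L2\alpha^2\|s\|^2 .
\]
By the smoothness of $f$ and the triangle inequality,
\[
f(x')\le f(x)-\alpha|\ip{g}{s}|+2\alpha|\ip{g_\B-g}{s}|+L\alpha^2\|s\|^2 .
\]
Smoothness and interpolation give $\|\nabla f_i(x)\|^2\le2Lf_i(x)$, and strong convexity gives $2\lambda f(x)\le\|g\|^2$. So $\Exp\|g_\B-g\|^2\le2Lf(x)/b\le\kappa\|g\|^2/b$. It follows that
\[
\Exp|\ip{g_\B-g}{s}|\le\sqrt{\|\Sigma\|\kappa/b}\;\|g\|\le\tfrac14\mu_\D\|g\| .
\]
Since $\Exp|\ip{g}{s}|\ge\mu_\D\|g\|$ and $\|g\|\ge\lambda\|x\|$, we obtain
\[
\Exp f(x_{k+1})\le\Exp f(x_k)-\tfrac12\alpha\mu_\D\lambda\,\Exp\|x_k\|+L\alpha^2 .
\]
Sum over $k<K$ and use $f(x_0)\le\frac L2\|x_0\|^2$. \qed

\end{document}
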